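# A Direct Proof of Observability for a Planar Multi-Link System with Thrusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Morgansen state that the link angles, angular velocities, masses, and moments of inertia of a free-floating planar chain are locally observable from link-mounted inertial measurement units under two thruster conditions. We give an elementary proof within their model, for two or more links of known length whose thrusters are commanded independently and are not aligned with the link axes. First, subtracting two accelerometer readings gives the angles and masses. Second, subtracting two equations of motion gives the moment of inertia of any link that can be angularly accelerated, and an induction along the chain shows that every link can be. No Lie derivatives, change of state coordinates, or rank test are needed. The proof also covers configurations at which the original first-order rank test fails, and it shows that the net-force condition can be dropped.

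## I. INTRODUCTION

Salps are marine animals that join into chains and swim by jet propulsion. Robots modeled on them have passive joints and a thruster on each link [1], [2]. Such a robot may be reassembled between deployments, so it should be able to infer its shape and inertial parameters from onboard sensors. Observability decides whether this is possible in principle.

Andrews and Morgansen [1] studied this question for an adaptation of the snake robot model of [3], with an inertial measurement unit (IMU) on each link. Their main result [1, Theorem 4] asserts local observability when every thrust has a component normal to its link and every net force has a component along the thruster axis. Their argument transforms the state, computes Lie derivatives, analyzes the blocks of an observability matrix, and applies the rank theorem of Hermann and Krener [4]. We know of no other proof. The later experimental study [5] contains no formal observability analysis.

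Identifiability of inertial parameters is well understood when the joints can be moved at will [6], [7]. That theory rests on the linearity of the equations of motion in the parameters, which we also use. With passive joints, one must also show that the thrusters excite every link.

The contribution of this note is a direct proof of the theorem of [1] under the assumptions of Section V. At a configuration where every link responds immediately to some thruster, the proof consists of two subtractions. The remaining configurations, which the calculation in [1] overlooks, are handled by one induction. The induction borrows two classical ideas: Maxwell–Betti reciprocity, and the link-by-link propagation of an effective inertia in Featherstone's articulated-body method [8]. Testing with switched inputs goes back at least to [4]. None of the results in these references is needed in the proof.

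Sections II and III recall the dynamics and the measurements, and Section IV defines observability. Section V contains the proof. Section VI gives exact examples, and Section VII concludes.

## II. MULTI-LINK SYSTEM MODEL

The chain has $N\ge2$ links. Link $k$ has half-length $l_k>0$, mass $m_k>0$, moment of inertia $j_k>0$, and angle $\theta_k$, taken modulo $2\pi$. A thrust $u_k$ acts at its center of mass (CM), at a constant angle $\psi_k$ to the link axis. Let
$$\mathbf L=\operatorname{diag}(l_k),\qquad \mathbf M=\operatorname{diag}(1/m_k),\qquad \mathbf J=\operatorname{diag}(j_k),$$
and let $\mathbf S_\theta=\operatorname{diag}(\sin\theta_k)$ and $\mathbf C_\theta=\operatorname{diag}(\cos\theta_k)$. Define the $(N-1)\times N$ matrices $\mathbf A,\mathbf D$ by $(\mathbf A\xi)_k=\xi_k+\xi_{k+1}$ and $(\mathbf D\xi)_k=\xi_k-\xi_{k+1}$, and put
$$\mathbf P=(\mathbf D\mathbf M\mathbf D^\top)^{-1},\qquad \mathbf V=\mathbf A^\top\mathbf P\mathbf A,\qquad \mathbf K=\mathbf A^\top\mathbf P\mathbf D,$$
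$$\mathbf M_\theta=\mathbf J+\mathbf L(\mathbf S_\theta\mathbf V\mathbf S_\theta+\mathbf C_\theta\mathbf V\mathbf C_\theta)\mathbf L,\qquad \mathbf W=\mathbf L(\mathbf S_\theta\mathbf V\mathbf C_\theta-\mathbf C_\theta\mathbf V\mathbf S_\theta)\mathbf L .$$
Both $\mathbf P$ and $\mathbf M_\theta$ are symmetric positive definite. The equation of motion in [1] is
$$\mathbf M_\theta\ddot{\boldsymbol\theta}=-\mathbf W\dot{\boldsymbol\theta}^2+\mathbf L\mathbf S_\theta\mathbf K\mathbf M\mathbf f_x-\mathbf L\mathbf C_\theta\mathbf K\mathbf M\mathbf f_y, \tag{1}$$
where the square is entrywise and $\mathbf f_x,\mathbf f_y$ are the components of the net applied forces. The augmented state $\mathbf x$ consists of $\boldsymbol\theta$, $\dot{\boldsymbol\theta}$, and the constants $1/m_k$ and $j_k$.

We identify the plane with $\mathbb C$ and write $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The link normal, thrust direction, and net applied force are
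$$n_k=\mathrm i e^{\mathrm i\theta_k},\qquad d_k=e^{\mathrm i(\theta_k+\psi_k)},\qquad f_k=f_{\mathrm{ext},k}+u_kd_k .$$
Then (1) takes the form
$$\ddot{\boldsymbol\theta}=\mathbf b(t,\mathbf x)+\mathbf G\mathbf u,\qquad \mathbf G=\mathbf M_\theta^{-1}\mathbf B,\qquad B_{kp}=-\frac{l_kK_{kp}}{m_p}\langle n_k,d_p\rangle, \tag{2}$$
where $\mathbf b$ collects the terms without $\mathbf u$. The first columns of $\mathbf A$ and $\mathbf D$ both equal the first standard basis vector. Hence $K_{11}=P_{11}>0$, and
$$B_{11}=-\,l_1P_{11}\sin(\psi_1)/m_1 . \tag{3}$$

## III. IMU MEASUREMENT MODEL

We keep the sensor model of [1]. The IMU at the CM of link $k$ reports
$$a_k=f_k/m_k\quad\text{and}\quad\dot\theta_k . \tag{4}$$
In this model $a_k$ is expressed in inertial axes and does not include joint reactions. The forces enter (1) only through $\mathbf M\mathbf f_x=\operatorname{Re}\mathbf a$ and $\mathbf M\mathbf f_y=\operatorname{Im}\mathbf a$, and both are measured.

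## IV. NONLINEAR OBSERVABILITY

Two states in an open set $\mathcal V$ are *$\mathcal V$-indistinguishable* if every admissible input gives the same measurements from both, for as long as both trajectories stay in $\mathcal V$. The system is *locally observable* at $\mathbf x$ if, for every sufficiently small open neighborhood $\mathcal V$ of $\mathbf x$, no other state in $\mathcal V$ is $\mathcal V$-indistinguishable from $\mathbf x$ [1], [4].

We work directly from this definition. Given a finite set $U$ of thrust vectors, a *test input* is a right-continuous input with values in $U$ that is constant or switches once. At a switch, $\ddot{\boldsymbol\theta}$ denotes the right derivative of $\dot{\boldsymbol\theta}$.

## V. OBSERVABILITY ANALYSIS

The analysis uses the following assumptions:

1. There are $N\ge2$ links, and the $l_k$ and $\psi_k$ are known.
2. The external forces are smooth functions of time and state.
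3. The thrusters are commanded independently. That is, piecewise-constant inputs are admissible, and the set $\mathcal U\subseteq\mathbb R^N$ of admissible thrusts lies in no affine hyperplane.

The third assumption is implicit in [1], where each control vector field is used separately. Every nonempty open set $\mathcal U$ meets it.

Fix a set $U\subseteq\mathcal U$ of $N+1$ affinely independent thrusts, so that differences of elements of $U$ span $\mathbb R^N$. In Sections V-A and V-B, $\mathbf x$ and $\mathbf x'$ are initial states that give the same measurements on an interval $[0,T]$, $T>0$, under every test input.

### A. Angles, Angular Velocities, and Masses

For each $k$, choose $\mathbf u,\hat{\mathbf u}\in U$ with $u_k\ne\hat u_k$. The accelerometer readings at $t=0$ under these two inputs differ by
$$(\hat u_k-u_k)\,e^{\mathrm i(\theta_k(0)+\psi_k)}/m_k .$$
This number is the same for both states, so $m_k=m_k'$ and $\theta_k(0)=\theta_k'(0)$. The gyroscope readings also agree, so $\boldsymbol\theta(t)=\boldsymbol\theta'(t)$ on $[0,T]$ under every test input.

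### B. Moments of Inertia

The two copies of (1) now have the same angles, masses, and accelerometer readings. Subtracting them leaves
$$(\mathbf J-\mathbf J')\ddot{\boldsymbol\theta}=\mathbf 0 .$$
Suppose that $j_r\ne j_r'$. Then
$$\ddot\theta_r=0\ \text{ on }[0,T)\text{ under every test input.} \tag{5}$$
By (2), switching from a constant input $\mathbf u$ to $\hat{\mathbf u}$ at time $t$ changes $\ddot{\boldsymbol\theta}(t)$ by $\mathbf G(\hat{\mathbf u}-\mathbf u)$. These differences span $\mathbb R^N$, so
$$\text{row } r\text{ of }\mathbf G\text{ vanishes on }[0,T)\text{ under every constant test input.} \tag{6}$$
If $\mathbf G$ has no zero row at $\mathbf x$, this is already a contradiction, and $\mathbf x=\mathbf x'$.

### C. Configurations with a Zero Row

The next result shows that a given row of $\mathbf G$ can vanish only at isolated shapes.

**Theorem 1.** *Fix the link parameters, with $\sin\psi_k\ne0$ for all $k$, and fix $r$. All configurations at which row $r$ of $\mathbf G$ vanishes have the same joint angles $\theta_{k+1}-\theta_k$ modulo $\pi$.*

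*Proof.* Take such a configuration. Let $\mathbf e_r$ be the $r$th standard basis vector, and put
$$\mathbf w=\mathbf M_\theta^{-1}\mathbf e_r,\qquad q_k=l_kw_kn_k,\qquad \mathbf g=-\mathbf P\mathbf A\mathbf q,\qquad \mathbf v=\mathbf M\mathbf D^\top\mathbf g,$$
with $g_0=g_N=0$. Physically, a unit torque impulse on link $r$ produces the angular velocities $w_k$, joint impulses $g_k$, and CM velocities $v_k$. Since $(\mathbf M_\theta\mathbf w)_k=j_kw_k+l_k\langle n_k,(\mathbf V\mathbf q)_k\rangle$ and $\mathbf V\mathbf q=-\mathbf A^\top\mathbf g$, we have
$$g_k-g_{k-1}=m_kv_k\quad(\text{all }k),\qquad j_kw_k=l_k\langle n_k,g_k+g_{k-1}\rangle\quad(k\ne r). \tag{7}$$

Row $r$ of $\mathbf G$ is $\mathbf w^\top\mathbf B$. By (2) and $\mathbf v=-\mathbf M\mathbf K^\top\mathbf q$, its $k$th entry is $\langle v_k,d_k\rangle$. These entries vanish, so $v_k=s_ke^{\mathrm i\psi_k}n_k$ with $s_k$ real. Moreover, $\mathbf D\mathbf v=-\mathbf A\mathbf q$ says that $v_k+q_k=v_{k+1}-q_{k+1}$. We may therefore define endpoint velocities $z_0,\dots,z_N$ by
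$$z_{k-1}=v_k-q_k=(s_ke^{\mathrm i\psi_k}-l_kw_k)\,n_k,\qquad z_k=v_k+q_k=(s_ke^{\mathrm i\psi_k}+l_kw_k)\,n_k. \tag{8}$$

Because $e^{\mathrm i\psi_k}$ is not real, if either number in (8) is zero, then $s_k=w_k=0$ and both are zero. This would spread along the chain and give $\mathbf w=\mathbf 0$, which is false. Thus no $z_k$ and no pair $(s_k,w_k)$ vanishes. Put $\rho_k=g_k/z_k$, so that $\rho_0=\rho_N=0$. For $k\ne r$, (7) and (8) give
$$\langle g_k,z_k\rangle-\langle g_{k-1},z_{k-1}\rangle=m_k|v_k|^2+j_kw_k^2\ge0 .$$
Summing from each end of the chain shows that $\operatorname{Re}\rho_k\ge0$ for $k<r$ and $\operatorname{Re}\rho_k\le0$ for $k\ge r$.

Substituting $g_k=\rho_kz_k$ and (8) into (7) gives one equation for each link:
$$\begin{aligned}
(j_k+2l_k^2\operatorname{Re}\rho_{k-1})\,w_k&=l_k\operatorname{Re}\!\big[(2\rho_{k-1}+m_k)e^{\mathrm i\psi_k}\big]\,s_k &&(k<r),\\
(j_k-2l_k^2\operatorname{Re}\rho_k)\,w_k&=l_k\operatorname{Re}\!\big[(2\rho_k-m_k)e^{\mathrm i\psi_k}\big]\,s_k &&(k>r),\\
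(m_r+\rho_{r-1}-\rho_r)\,e^{\mathrm i\psi_r}s_r&=l_r(\rho_{r-1}+\rho_r)\,w_r .
\end{aligned}$$
By the signs just found, each coefficient on the left is nonzero.

Start from $\rho_0=0$. For $k<r$, the first equation determines the ratio $s_k:w_k$ from $\rho_{k-1}$. By (8), this ratio then determines $\rho_k=(\rho_{k-1}z_{k-1}+m_kv_k)/z_k$, since $n_k$ cancels. Starting from $\rho_N=0$, the second equation likewise determines $s_k:w_k$ and $\rho_{k-1}$ for $k>r$. The third then determines $s_r:w_r$. Hence every ratio $s_k:w_k$ depends only on $r$ and the link parameters.

Finally, equating the two expressions for $z_k$ in (8) gives
$$e^{\mathrm i(\theta_{k+1}-\theta_k)}=\frac{s_ke^{\mathrm i\psi_k}+l_kw_k}{s_{k+1}e^{\mathrm i\psi_{k+1}}-l_{k+1}w_{k+1}} .$$
The ratios determine the right side up to a nonzero real factor, which determines $\theta_{k+1}-\theta_k$ modulo $\pi$. ∎

### D. Main Result

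**Theorem 2.** *Under Assumptions 1–3, suppose that $\sin\psi_k\ne0$ for all $k$. For every $T>0$, two initial states that give the same measurements on $[0,T]$ under all test inputs are equal. In particular, the augmented state is locally observable under the conditions of [1, Theorem 4]:*

1. *$u_k\sin\psi_k\ne0$ for all $k$;*
2. *$u_k+\cos(\theta_k+\psi_k)f_{\mathrm{ext},x,k}+\sin(\theta_k+\psi_k)f_{\mathrm{ext},y,k}\ne0$ for all $k$.*

*Proof.* By Section V-A, the two states can differ only in their moments of inertia. Suppose that $j_r\ne j_r'$, and apply any constant test input. By (6), Theorem 1, and continuity, all joint angles stay constant. By (5), therefore,
$$\ddot\theta_k=\ddot\theta_r=0\quad\text{for every }k.$$
At $t=0$ this says that $\mathbf b+\mathbf G\mathbf u=\mathbf 0$ for every $\mathbf u\in U$. Taking differences gives $\mathbf G=\mathbf 0$, and hence $\mathbf B=\mathbf 0$. This contradicts (3), so the states are equal.

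Now let $\mathcal V$ be open and let $\mathbf x\ne\mathbf x'$ lie in $\mathcal V$. Since $U$ is finite, all test trajectories from both states stay in $\mathcal V$ on $[0,T]$ when $T$ is small. By the first part, some test input distinguishes them. Thus the system is locally observable at every state, and of conditions 1 and 2 we have used only $\sin\psi_k\neq0$. ∎

Restricting the inputs to those that obey conditions 1 and 2 causes no difficulty. The conditions are open, so if they hold at $(\mathbf x,\mathbf u)$ we may choose $U$ close to $\mathbf u$. For small $\mathcal V$ and $T$, they then hold throughout every test.

## VI. EXAMPLES

### A. Failure of the First-Order Rank Test

The Lie derivative of the gyroscope output along the $k$th control field is $\mathbf G\mathbf e_k$, in any coordinates. The calculation in [1] obtains $\mathbf J\mathbf B\mathbf e_k$, because it transforms the state but leaves the control fields untransformed. It therefore checks that $\mathbf B$ has no zero row, whereas the test requires this of $\mathbf G$.

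The two properties differ. Take $N=2$, no external forces, and
$$l_k=1,\qquad m_k=2,\qquad j_k=\tfrac12,\qquad \boldsymbol\theta=(\pi/6,\ \pi/3),\qquad \boldsymbol\psi=-\boldsymbol\theta .$$
Conditions 1 and 2 hold for all nonzero thrusts, but
$$\mathbf M_\theta=\frac12\begin{bmatrix}3&\sqrt3\\ \sqrt3&3\end{bmatrix},\qquad \mathbf B=\frac14\begin{bmatrix}1&-1\\ \sqrt3&-\sqrt3\end{bmatrix},\qquad \mathbf G=\frac1{2\sqrt3}\begin{bmatrix}0&0\\1&-1\end{bmatrix}.$$
Here $\partial\mathbf G/\partial j_1=-\mathbf M_\theta^{-1}\mathbf e_1\mathbf e_1^\top\mathbf G=\mathbf 0$, and the output (4) does not involve $j_1$. The matrix built from the output and its first-order control Lie derivatives therefore has a zero column.

The state is nevertheless locally observable by Theorem 2. The thrusters first bend the joint, after which link 1 responds to them.

### B. Role of the Assumptions

For a single link, the equation of motion is $j_1\ddot\theta_1=0$, so $j_1$ is unobservable. Thus $N\ge2$ is necessary.

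Nor can the family of inputs in the definition of observability be replaced by an arbitrary single input satisfying conditions 1 and 2. Start at rest with $\boldsymbol\theta=\mathbf 0$ and no external forces, and take $\psi_k=\pi/2$ and $u_k=m_k$. Both conditions hold. Every $a_k$ equals $\mathrm i$, and $\mathbf K$ annihilates constant vectors, so the chain translates without rotating. The measurements are then the same for every $\mathbf J$.

## VII. CONCLUSIONS

We proved the observability theorem of [1] directly, for its planar model with at least two links and independently commanded thrusters not aligned with the link axes. Two subtractions reduce the theorem to showing that each link can be angularly accelerated. If one link could not be, the whole chain would have to move rigidly with zero angular acceleration under every test input, which the first thruster rules out. The result concerns exact measurements of the form (4). Noisy measurements, and body-frame accelerometers that sense joint reactions, require a separate analysis.
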